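# Equitable Partitions of Nonconcave Free Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Equitable partitions reduce variational inference without loss when the free energy is concave. This leaves out the Bethe energy on most graphs. We replace concavity by a weaker condition that applies to every equitable partition and still guarantees a symmetric global optimum for all potentials. It covers the Bethe energy on complete graphs and on line graphs of regular graphs, and it is sharp on complete graphs. For relational models with positive entropy weights we obtain an exact answer. Lifting is lossless for all state spaces and potentials if and only if a concavity condition holds on a small graph built from the arguments of the predicates. This condition can be tested by a maximum flow computation.

## 1 INTRODUCTION

Marginal inference in graphical models with cycles is intractable in general. Variational methods replace it by the optimization of a free energy over locally consistent marginals. The best known choice is the Bethe energy, whose interior stationary points correspond to the fixed points of belief propagation [19]. It is usually not concave, and concave substitutes are obtained by reweighting its entropy terms [9].

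Lifted inference shrinks such problems by forcing indistinguishable variables to have equal marginals. The existing general guarantees that this preserves the optimum rest on convexity. They cover linear programs under equitable partitions [7], convex variational problems under orbit partitions [3, 4] and, recently, differentiable convex programs under color refinement [20]. Closest to our work, Mladenov and Kersting [13, Thm. 4] prove that equitable partitions lift every energy whose counting numbers lie in a certain cone. By a theorem of Loh and Wibisono [11], that cone already contains all concave energies of this form.

Much less is known without concavity. Lifted belief propagation [18, 10] searches for symmetric fixed points, and Mladenov and Kersting ask whether these reflect a property of the Bethe energy or only of the algorithm. Chen et al. [5] optimize a lifted Bethe objective without a guarantee that the optimum survives. Ruozzi [15] compares a model with its covers, but needs log-supermodular potentials.

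Our aim is to determine when a *global* optimum respects an equitable partition, with no assumption on the potentials. We prove three results.

**a)** Every equitable partition lifts a class of energies that we call contractive (Thm. 5). This class contains the cone of [13] and is in general strictly larger.

**b)** On a $d$-regular graph with edge weight $\rho$, concavity means $\rho d\le 2$. For the complete graph $K_m$ and many other $m$-colorable graphs, the exact threshold for lifting is $\rho d\le 2\log m/\log\frac{m}{m-1}$, which is asymptotic to $2m\log m$ (Thm. 8).

**c)** For relational models, which include Markov logic networks and graph covers, we give a necessary and sufficient condition for lifting (Thm. 10). It applies to the Bethe energy and to all its positive reweightings.

Section 2 collects the tools. Section 3 proves a) and b), and Section 4 proves c). We then work out several standard models and conclude.

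## 2 BACKGROUND

We recall free energies, lifting partitions and some facts about information contraction. Logarithms are natural.

**Free Energies.** A factor graph $G$ has variables $i$ with finite state spaces and factors $\alpha$. Each position of a factor is filled by a variable. A variable may fill several positions of one factor. The factor's table still has one coordinate per position, and sums over $i\in\alpha$ run over positions.

The local polytope $\mathcal L(G)$ consists of distributions $\mu_i,\mu_\alpha$ such that the marginal of $\mu_\alpha$ at each position is the distribution of the variable filling it. We maximize
$$F(\mu)=\theta^T\mu+\sum_i c_iH(\mu_i)+\sum_\alpha c_\alpha H(\mu_\alpha)\tag{1}$$
over $\mathcal L(G)$. We call $c$ the counting numbers and assume $c_\alpha\ge0$ throughout. We call $c$ **positive** if all $c_\alpha>0$ and all $c_i+\sum_{\alpha\ni i}c_\alpha>0$. This holds for the reweighted energies with $c_\alpha=\rho_\alpha>0$ and $c_i=1-\sum_{\alpha\ni i}\rho_\alpha$. The Bethe energy has $\rho_\alpha=1$.

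The cone $\mathcal C(G)$ consists of those $c$ for which there are numbers $c_{i\alpha}\ge0$ with
$$\sum_{i\in\alpha}c_{i\alpha}\le c_\alpha,\qquad c_i+\sum_{\alpha\ni i}c_{i\alpha}\ge0 .\tag{2}$$
By Gale's supply and demand theorem [6], this is equivalent to
$$\sum_{i\in S}c_i+\sum_{\alpha\in N(S)}c_\alpha\ge0\quad\text{for every set } S \text{ of variables},\tag{3}$$
where $N(S)$ is the set of factors adjacent to $S$. Condition (3) is the concavity criterion of [11].

**Equitable and Lifting Partitions.** View $G$ as a graph on variables, factors and positions. A partition $\mathcal P$ of these three kinds of nodes is **equitable** if any two nodes of one class have equally many neighbors in every class. We write $P$ for variable classes, $Q$ for factor classes and $C$ for either kind.

For each $Q$, list the position classes of one of its factors in a fixed order, with repetitions. An *orientation* of $\alpha\in Q$ is a numbering of its positions that matches this list. For an oriented factor $a$, let $v_j(a)$ be its $j$-th variable. The class $P_{Qj}$ of $v_j(a)$ depends only on $Q$ and $j$. By equitability, $v_j(a)$ is uniform on $P_{Qj}$ when $a$ is uniform.

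Potentials or pseudomarginals **respect** $\mathcal P$ if all variables of a class have the same state space and table, and all oriented factors of a class have the same table. We call $\mathcal P$ a **lifting partition** if some maximizer of (1) respects it. Counting numbers are always constant on classes, and we put
$$w_C=|C|\,c_C,\qquad r_P=w_P+\sum_{(Q,j):\,P_{Qj}=P}w_Q .$$
Thus $c$ is positive exactly when all $w_Q$ and all $r_P$ are positive.

The lifted problem maximizes
$$\bar F(\nu)=\sum_C\big(|C|\,\theta_C^T\nu_C+w_CH(\nu_C)\big)$$
over the set $\bar{\mathcal L}$ of families of distributions in which the $j$-th marginal of $\nu_Q$ is $\nu_{P_{Qj}}$. Symmetrizing $\nu_Q$ over positions of the same class keeps $\nu$ feasible and does not decrease $\bar F$, because $w_Q\ge0$. So $\max\bar F$ is the maximum of $F$ over pseudomarginals that respect $\mathcal P$.

**Definition 1.** *$\mathcal P$ is **universal** for $c$ if it is a lifting partition for all finite state spaces and all real potentials that respect $\mathcal P$.*

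In these terms, [13, Thm. 4] says that $\mathcal P$ is universal whenever $c\in\mathcal C(G)$.

**Contraction of Information.** For finite random variables $U,V$, let $\eta(U;V)\in[0,1]$ be the least constant such that $I(X;V)\le\eta\, I(X;U)$ for all Markov chains $X-U-V$. It is $0$ if $U$ and $V$ are independent. It is less than $1$ if the support of $(U,V)$ is a connected bipartite graph [1].

If $(U,V)$ is a uniform pair of distinct elements of an $m$-set, then $\eta(U;V)$ equals
$$\eta_m=1-\frac{\log(m-1)}{\log m}.\tag{4}$$
This is due to Gu and Polyanskiy [8]. It is also the case $\ell=m-1$ of Bristiel and Caputo [2, Thm. 1.1]. We write $\kappa_m=2/\eta_m$. Then $\kappa_2=2$ and $\kappa_m\ge2(m-1)\log m$, so $\kappa_m\ge 2(m-1)$ for all $m\ge2$.

## 3 EQUITABLE PARTITIONS OF NONCONCAVE FREE ENERGIES

The proof in [13] averages a solution over the classes and applies Jensen's inequality. We keep the idea of averaging, but compute its effect exactly, and we allow it to be carried out on parts of the model. We first derive the general theorem and compare it with concavity. We then show that it is sharp on a family of regular graphs.

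**Definition 2.** *A **piece** consists of a random element $U_P$ of each variable class and a random oriented factor $A_Q$ of each factor class, such that $v_j(A_Q)$ has the law of $U_{P_{Qj}}$. A **decomposition** is a probability distribution on finitely many pieces under which the average laws of all $U_P$ and $A_Q$ are uniform.*

The *uniform piece*, in which all laws are uniform, is a decomposition by itself.

Given a piece and $\mu\in\mathcal L(G)$, draw $X_P$ from $\mu_{U_P}$ and $X_Q=(X_{Qj})_j$ from $\mu_{A_Q}$. Put
$$I_P=I(X_P;U_P),\qquad I_Q=I(X_Q;A_Q).$$

**Lemma 3 (The gain from averaging).** *Suppose every piece of some decomposition satisfies $\sum_Cw_CI_C\ge0$ for all state spaces and all $\mu\in\mathcal L(G)$. Then $\mathcal P$ is universal for $c$.*

*Proof.* Let $\mu$ maximize $F$. For a piece, let $\nu_C$ be the law of $X_C$. Local consistency of $\mu$ gives $\nu\in\bar{\mathcal L}$. We have $H(\nu_P)=\mathbb E H(\mu_{U_P})+I_P$, and likewise for $Q$. Averaging over the pieces therefore gives
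$$\mathbb E\,\bar F(\nu)=F(\mu)+\mathbb E\sum_Cw_CI_C\ \ge\ F(\mu).$$
So $\bar F(\nu)\ge F(\mu)$ for some piece. □

To control the gain, fix a piece and a class $Q$, and write $U_j=v_j(A_Q)$. Each linear order $\prec$ of the positions gives a vector with entries
$$\lambda_j=1-\eta(U_j;U_{\prec j}),$$
where $U_{\prec j}$ is the tuple of earlier variables. Let $\Lambda_Q$ be the convex hull of these vectors.

**Definition 4.** *The counting numbers $c$ are **contractive** for a piece if there are $\lambda_Q\in\Lambda_Q$ with*
$$w_P+\sum_{(Q,j):\,P_{Qj}=P}w_Q\lambda_{Qj}\ge0\quad\text{for all }P.\tag{5}$$

**Theorem 5 (Equitable partitions lift contractive energies).** *Let $\mathcal P$ be an equitable partition of $G$. If $c$ is contractive for every piece of some decomposition, then $\mathcal P$ is universal for $c$.*

*Proof.* Fix a piece, a class $Q$ and an order $\prec$. By local consistency, the law of $X_{Qj}$ given $A_Q$ is $\mu_{U_j}$. Hence $X_{Qj}-U_j-U_{\prec j}$ is a Markov chain, and $I(X_{Qj};U_j)=I_{P_{Qj}}$. Data processing and the chain rule give
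$$\begin{aligned}I_Q&\ge\sum_jI(X_Q;U_j\mid U_{\prec j})\ \ge\ \sum_jI(X_{Qj};U_j\mid U_{\prec j})\\&=\sum_j\big(I(X_{Qj};U_j)-I(X_{Qj};U_{\prec j})\big)\ \ge\ \sum_j\lambda_jI_{P_{Qj}}.\end{aligned}$$
The resulting inequality is linear in $\lambda$, so it holds on all of $\Lambda_Q$. Multiply it by $w_Q$, sum over $Q$ and use (5). This gives $\sum_Cw_CI_C\ge0$, and Lemma 3 applies. □

Concavity corresponds to replacing every $\eta(U_j;U_{\prec j})$ after the first position by the trivial bound $1$. The next statement makes the comparison precise.

**Proposition 6.** *Every $c\in\mathcal C(G)$ that is constant on classes is contractive for the uniform piece. Suppose in addition that $c$ is positive, that all factors are pairwise, and that for each $Q$ the support of $(U_1,U_2)$ is a connected bipartite graph. Then all counting numbers sufficiently close to $c$ are contractive too.*

*Proof.* Take $c_{i\alpha}$ as in (2). Let $\bar c_{Qj}$ be its mean at the $j$-th position of a uniform oriented factor of $Q$. Summing (2) over classes gives $\sum_j\bar c_{Qj}\le c_Q$ and
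$$w_P+\sum_{(Q,j):\,P_{Qj}=P}|Q|\,\bar c_{Qj}\ge0.$$
Choose a probability vector $q_Q$ with $c_Qq_{Qj}\ge\bar c_{Qj}$. Mix orders so that position $j$ comes first with probability $q_{Qj}$. The first position has $\lambda_j=1$ and the others have $\lambda_j\ge0$. Hence $\lambda_{Qj}\ge q_{Qj}$, and (5) holds.

Under the extra assumptions all contraction coefficients are below $1$. So $\lambda_{Qj}>q_{Qj}$ unless $q_{Qj}=1$. Thus (5) is strict at $P$ unless all its $q_{Qj}$ equal $1$, and in that case its left side is $r_P>0$. Strict inequalities survive small changes of $c$. □

For converse results we need a way to certify that lifting fails. The next lemma lets us use hard constraints and break ties.

**Lemma 7.** *Let $\theta$ and $g$ be potentials that respect $\mathcal P$, where $g$ is real and $\theta$ may take the value $-\infty$, with $0\cdot(-\infty)=0$. Let $\mu\in\mathcal L(G)$ have finite $F(\mu)$. Suppose every $\nu\in\mathcal L(G)$ that respects $\mathcal P$ has either $F(\nu)<F(\mu)$, or $F(\nu)=F(\mu)$ and $g^T\nu<g^T\mu$. Then $\mathcal P$ is not universal for $c$.*

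*Proof.* Suppose that for every $\varepsilon>0$ some respecting $\nu_\varepsilon$ is at least as good as $\mu$ under the potentials $\theta+\varepsilon g$. Then $g^T\nu_\varepsilon\ge g^T\mu$. Since $F$ is upper semicontinuous, a limit point $\nu$ as $\varepsilon\to0$ has $F(\nu)\ge F(\mu)$ and $g^T\nu\ge g^T\mu$. This contradicts the hypothesis.

So for some $\varepsilon$, the point $\mu$ beats every respecting $\nu$. Now replace $-\infty$ by $-M$, which does not change the value of $\mu$. The sets of respecting $\nu$ that are at least as good as $\mu$ are compact, decrease with $M$, and have empty intersection. One of them is therefore empty. □

Now let $\Gamma=(V,E)$ be a simple $d$-regular graph with $d\ge1$, and put one factor on each edge. Let $\mathcal P$ have one variable class, one factor class and one position class. Take $c_\alpha=\rho$ and $c_i=1-\rho d$. Then $c\in\mathcal C(G)$ exactly when $\rho d\le2$.

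**Theorem 8 (Sharp thresholds on regular graphs).** *Let $m\ge2$.*

**a)** *If some distribution on $m$-cliques of $\Gamma$ covers all edges with equal probability, and $\rho d\le\kappa_m$, then $\mathcal P$ is universal.*

**b)** *If $\Gamma$ is $m$-colorable and $\rho d>\kappa_m$, then $\mathcal P$ is not universal.*

*Proof of a).* Each clique defines a piece, namely a uniform vertex and a uniform oriented edge of that clique. By the covering assumption and regularity, these pieces form a decomposition. By (4), mixing the two orders equally gives $\lambda_1=\lambda_2=1-\eta_m/2$. Since $w_P=|V|(1-\rho d)$ and $w_Q=|V|\rho d/2$, condition (5) becomes $\rho d\,\eta_m\le2$.

*Proof of b).* Use $m$ states, forbid equal states on edges, and set all other potentials to $0$. A proper coloring gives a deterministic $\mu$ with $F(\mu)=0$. Let $\nu$ respect $\mathcal P$ and have finite value. Let $p$ be its node marginal, and draw $(X,X')$ from its edge marginal. Since $X\ne X'$ almost surely,
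$$I(X;X')\ge-\log\Big(1-\sum_xp(x)^2\Big)\ge\log\frac m{m-1}.$$
Hence $F(\nu)/|V|=H(X)-\frac{\rho d}2I(X;X')\le\log m-\frac{\rho d}{2}\log\frac m{m-1}<0$. Apply Lemma 7 with $g=0$. □

So the threshold is exactly $\kappa_m$ for $K_m$, for its Cartesian powers and for balanced complete $m$-partite graphs. For bipartite $\Gamma$ it is $2$, the concavity threshold. For every connected nonbipartite $\Gamma$, Prop. 6 shows that universality extends strictly beyond $2$.

For the Bethe energy, part a) applies to every complete graph. It also applies to the line graph of every simple $m$-regular graph. Such a line graph has degree $2(m-1)\le\kappa_m$, and its edges split into $m$-cliques.

## 4 LIFTING AS CONCAVITY ON THE SLOT GRAPH

We now turn to relational models, where universality can be characterized exactly. We define the models and state the criterion. Sufficiency follows from Lemma 3. For necessity we construct potentials under which every optimum breaks the symmetry.

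A **relational model** has predicates $P$ and formulas $Q$. Each predicate has its own *slots* $t$, which are its argument places. Each formula has its own *logical variables* $z$. Slots and logical variables have finite domains $D_t$ and $D_z$ of size at least $2$.

A formula is a list of atoms. Its $j$-th atom has a predicate $P_{Qj}$ and places pairwise distinct logical variables of $Q$ in the slots of that predicate. Every logical variable occurs in some atom. Each placement is an *edge* $e$ between a slot $t(e)$ and a logical variable $z(e)$, and it carries a bijection $f_e:D_{z(e)}\to D_{t(e)}$.

The ground graph $G$ has a variable $P(u)$ for every tuple $u$ of slot values, and a factor $Q(a)$ for every assignment $a$ to the logical variables of $Q$. The $j$-th position of $Q(a)$ holds $P_{Qj}(u)$, where $u_{t(e)}=f_e(a_{z(e)})$ for the edges $e$ of that atom. Grouping variables by predicate, factors by formula and positions by atom gives an equitable partition $\mathcal P$.

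When all $f_e$ are identities, we obtain Markov logic networks grounded over all tuples. When each predicate has one slot and each formula has one logical variable, we obtain the covers of factor graphs, partitioned into fibers.

**Definition 9.** *The **slot graph** is the bipartite multigraph of slots, logical variables and edges. We read it as a factor graph whose variables are the slots. Its counting numbers are $w_t=w_P$ for a slot of $P$, and $w_z=w_Q$ for a logical variable of $Q$.*

*A subgraph is **twisted** if composing the maps $f_e^{\pm1}$ along some closed walk in it does not give the identity. A connected component is **free** if it is not twisted and contains at most one logical variable of each formula.*

For Markov logic networks, free components correspond to the single occurrence classes that Mittal et al. [12] use for MAP inference.

**Theorem 10 (Exact criterion for relational models).** *For a relational model with positive counting numbers $c$, the following are equivalent.*

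**a)** *$\mathcal P$ is universal for $c$.*

**b)** *For every non-free component $K$ of the slot graph, the restriction of $w$ to $K$ lies in $\mathcal C(K)$.*

**c)** *For every set $S$ of slots in a non-free component,*
$$b(S):=\sum_{t\in S}w_t+\sum_{z\in N(S)}w_z\ \ge\ 0 .$$

The equivalence of b) and c) is that of (2) and (3). Condition b) is a flow problem on a graph whose size does not depend on the domains.

*Proof that b) implies a).* In each free component, identify all domains so that every $f_e$ is the identity. Choose a uniform element of this common domain, independently for each free component. Each outcome defines a piece: coordinates in a free component equal the chosen element, and all other coordinates are independent and uniform.

A formula has at most one logical variable in each free component. A predicate has at most one slot in each, because its slots are either isolated or adjacent to distinct logical variables of one formula. So these pieces form a decomposition.

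Fix a piece and $\mu\in\mathcal L(G)$. Write $U_P=(U_t)_t$ and $A_Q=(A_z)_z$. We apply the chain rule in a random order, as in [14]. Define
$$\phi_t=\mathbb E_\prec\, I(X_P;U_t\mid U_{\prec t}),\qquad \phi_z=\mathbb E_\prec\, I(X_Q;A_z\mid A_{\prec z}),$$
where $\prec$ is a uniform order of the slots of $P$ or of the logical variables of $Q$. These are Shapley values [17]. They are nonnegative and vanish on free components. By the chain rule,
$$\sum_Cw_CI_C=\sum_tw_t\phi_t+\sum_zw_z\phi_z .$$

Let $e$ be an edge of the $j$-th atom of $Q$. In the definition of $\phi_{z(e)}$, replace $X_Q$ by $X_{Qj}$. This cannot increase the value. The coordinates of $A_Q$ outside the atom are jointly independent of the pair formed by $X_{Qj}$ and the coordinates inside it. They can therefore be dropped from the conditioning. A uniform order of the logical variables induces a uniform order of the atom's slots. Hence
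$$\phi_{z(e)}\ge\phi_{t(e)}.$$
On a non-free component, take numbers $w_e\ge0$ as in (2). There
$$\sum_zw_z\phi_z\ge\sum_ew_e\phi_{z(e)}\ge\sum_ew_e\phi_{t(e)}\ge-\sum_tw_t\phi_t.$$
Lemma 3 now gives a). □

It remains to prove that a) implies c). Suppose c) fails in a non-free component $K$. Fix an inclusion-minimal set $S$ of slots of $K$ with $b(S)<0$. Let $K_S$ consist of $S$, $N(S)$ and the edges at $S$. It is connected, by minimality and because $b$ is additive over its components.

We first show that the lifted entropy favors deterministic labels on $S$. Let a state of a predicate consist of one label $Y_t$ for each of its slots in $S$. A state of a formula then has one label $Y_e$ for each of its edges in $K_S$.

**Lemma 11.** *Let $\nu\in\bar{\mathcal L}$ be such that $Y_e$ and $Y_{e'}$ determine each other almost surely whenever $z(e)=z(e')$. Then*
$$\sum_Cw_CH(\nu_C)\le\frac{b(S)}{|S|}\max_{t\in S}H(Y_t).$$

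*Proof.* For $z\in N(S)$, let $Y_z$ be any one of the labels at $z$. Put
$$\psi_t=\mathbb E_\prec H(Y_t\mid Y_{\prec t}),\qquad\psi_z=\mathbb E_\prec H(Y_z\mid Y_{\prec z}),$$
with uniform orders of the labels within a predicate or a formula. Conditioning reduces entropy, so $\psi_{z(e)}\le\psi_{t(e)}$ for all edges of $K_S$.

Let $\psi^*=\max_t\psi_t$ and $R_s=\{t\in S:\psi_t\le s\}$. If $\psi_z>s$, then $z\notin N(R_s)$. Since $w_z\ge0$,
$$\sum_Cw_CH(\nu_C)=\sum_{t\in S}w_t\psi_t+\sum_{z\in N(S)}w_z\psi_z\le\int_0^{\psi^*}\big(b(S)-b(R_s)\big)\,ds .$$
For $s<\psi^*$ the set $R_s$ is a proper subset of $S$, so $b(R_s)\ge0$. The integral is thus at most $b(S)\psi^*$. Finally, $H(Y_t)\le H(\nu_P)\le|S|\psi^*$ for a slot $t\in S$ of $P$, and $b(S)<0$. □

*Proof that a) fails when $K_S$ is twisted.* Let $Y_t$ take values in $D_t$. Require $f_e^{-1}(Y_e)=f_{e'}^{-1}(Y_{e'})$ for edges of $K_S$ with $z(e)=z(e')$, and set all other potentials to $0$. Giving each $P(u)$ the labels $Y_t=u_t$ defines a deterministic $\mu$ with $F(\mu)=0$.

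By Lemma 11, every respecting $\nu$ has value at most $0$, with equality only if all labels are deterministic. In that case the label of each $t\in S$ is fixed by every closed walk at $t$ in $K_S$. Choose $t\in S$ and $y\in D_t$ moved by such a walk. Let $g$ be the indicator of $Y_t=y$. Then $g^T\nu=0<g^T\mu$ for every respecting $\nu$ of value $0$, and Lemma 7 applies. □

Now suppose that $K_S$ is not twisted. The reason why $K$ is non-free may lie far from $S$. We will carry the frozen labels there through weak couplings.

Extend a spanning tree of $K_S$ to one of $K$, and identify all domains of $K$ with one set $D$ along this tree. Call $e$ *plain* if $f_e$ becomes the identity. All edges of $K_S$ are plain, and the plain edges connect $K$.

Let $T$ be the set of slots of $K$ outside $S$. We can list $T$ so that each $t\in T$ has a parent $p(t)$, lying in $S$ or earlier in the list, with the following property. There are plain edges $e_t$ at $t$ and $e'_t$ at $p(t)$ such that $z(e_t)=z(e'_t)$.

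Give each slot of $K$ a spin $Y_t\in\{\pm1\}$, and let the state of a predicate be the tuple of its spins. A formula then has a spin $Y_e$ for each of its edges in $K$. We speak of $S$-spins and $T$-spins according to the slot. The potentials consist of two kinds of terms:

- the hard constraints $Y_e=Y_{e'}$ for edges of $K_S$ with $z(e)=z(e')$;
- for each $t\in T$, the coupling $c_QJ_tY_{e_t}Y_{e'_t}$ in the formula $Q$ that contains these two edges.

**Lemma 12.** *The numbers $J_t$ can be chosen so that $\bar F$ has exactly two maximizers, $\nu^+$ and its global spin flip $\nu^-$, with the following properties. Under $\nu^+$, every slot $t$ of $K$ has mean spin $m_t\ne0$. Two distinct spins $Y_e,Y_{e'}$ of a formula are independent if $z(e)\ne z(e')$ or if $e$ is not plain.*

*Proof.* Let $\Phi\subseteq\bar{\mathcal L}$ be the face on which all $S$-spins are $+1$. Let $\nu^0\in\Phi$ have independent uniform $T$-spins in every table.

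*Step 1: the optimum on $\Phi$.* For $\nu\in\Phi$ let $\Delta_C=\mathrm{KL}(\nu_C\|\nu^0_C)$. At $J=0$,
$$\bar F(\nu^0)-\bar F(\nu)=\sum_Pr_P\Delta_P+\sum_Qw_Q\Big(\Delta_Q-\sum_j\Delta_{P_{Qj}}\Big).$$
The brackets are nonnegative by subadditivity of entropy. Since $c$ is positive, the right side is at least a positive constant times $\sum_C\Delta_C$. By Pinsker's inequality it is at least a positive constant times $\|\nu-\nu^0\|^2$.

So $\nu^0$ is the unique maximizer on $\Phi$. It lies in the relative interior, and the Hessian there is negative definite. Changing $J$ changes only the linear term. Hence for small $J$ there is a unique maximizer $\nu^+$ on $\Phi$. It is continuous in $J$, and it is the only stationary point in a fixed neighborhood of $\nu^0$ in $\Phi$.

*Step 2: global maximizers lie near $\nu^0$ or its flip.* Let $\nu\in\bar{\mathcal L}$ satisfy the hard constraints. Since $K_S$ is connected, all $S$-spins equal $-1$ with the same probability $\delta$. Let $h$ be the binary entropy function. By Lemma 11, the marginal entropies of the $S$-spins contribute at most $b(S)h(\delta)/|S|$ to $\bar F$.

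Let $H_C(T|S)$ be the conditional entropy of the $T$-spins given the $S$-spins under $\nu_C$. Then $H_Q(T|S)\le\sum_jH_{P_{Qj}}(T|S)$, so
$$\sum_Cw_CH_C(T|S)\le\sum_Pr_PH_P(T|S)\le\sum_Cw_CH(\nu^0_C).$$
At $J=0$ this gives $\bar F(\nu)\le\bar F(\nu^0)+b(S)h(\delta)/|S|$. With Step 1, the only maximizers at $J=0$ are $\nu^0$ and its flip. By compactness, all maximizers approach these two points as $J\to0$.

*Step 3: the $S$-spins are exactly frozen.* Let $\nu$ satisfy the hard constraints and be near $\nu^0$. Every configuration of the $T$-spins of a table then has probability at least some fixed $\gamma>0$. Obtain $\nu'\in\Phi$ by resetting all $S$-spins to $+1$. Then $H(\nu_C)-H(\nu'_C)$ is the entropy of the $S$-spins minus their mutual information with the $T$-spins.

Let $\delta_C=O(\delta)$ be the probability that some $S$-spin of $C$ is $-1$. The mutual information is the mean divergence of the conditional law of the $T$-spins from their marginal law. It is therefore at most
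$$\delta_C\log\frac1\gamma+(1-\delta_C)\log\frac1{1-\delta_C}=O(\delta).$$
The linear terms of $\nu$ and $\nu'$ also differ by $O(\delta)$, uniformly for bounded $J$. Lemma 11 gives
$$\bar F(\nu)\le\bar F(\nu')+b(S)h(\delta)/|S|+O(\delta).$$
Since $h(\delta)/\delta\to\infty$ as $\delta\to0$, a maximizer close enough to $\nu^0$ has $\delta=0$. So for small $J$ the maximizers are exactly $\nu^+$ and $\nu^-$.

*Step 4: product form.* Consider the analogous problem on the factor graph $K$. It has tables $\tau_t$ for $Y_t$ and $\tau_z$ for the spins at $z$, with matching marginals and all $S$-spins fixed to $+1$. Its objective is
$$\sum_tw_tH(\tau_t)+\sum_zw_zH(\tau_z)+\sum_{t\in T}w_{z(e_t)}J_t\,\mathbb E[Y_{e_t}Y_{e'_t}].$$
For a slot $t$ of $P$ we have $w_t+\sum_{e:\,t(e)=t}w_{z(e)}=r_P>0$. So the argument of Step 1 applies. It gives an interior maximizer $\tau$ that tends to the uniform point as $J\to0$.

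Set $\nu_P=\bigotimes_t\tau_t$ and $\nu_Q=\bigotimes_z\tau_z$. This point lies in $\Phi$, because the edges of an atom have distinct logical variables. Each $\log\nu_C$ is the sum of the logarithms of its factors. So the derivative of $\bar F$ at $\nu$ in a direction within $\Phi$ equals the derivative of the objective above at $\tau$ in the marginalized direction. That derivative is zero. By Step 1, $\nu=\nu^+$ for small $J$.

The Lagrange conditions for $\tau$ provide numbers $\beta_e$, one for each edge at $T$, such that
$$\tau_z\propto\exp\Big(\sum_{t:\,z(e_t)=z}J_tY_{e_t}Y_{e'_t}+\sum_{e:\,z(e)=z,\ t(e)\in T}\beta_eY_e\Big),\tag{6}$$
$$w_t\operatorname{artanh}(m_t)+\sum_{e:\,t(e)=t}w_{z(e)}\beta_e=0\qquad(t\in T).\tag{7}$$
An edge that is not plain occurs in no coupling. The independence claims thus follow from the product form and (6).

*Step 5: nonzero means.* On $S$ we have $m_t=1$. Switch on the couplings in the order of the list. Choose each $J_t\ne0$ so small that Steps 1–4 still apply and, by continuity, all earlier means stay nonzero.

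Suppose that $m_t=0$ just after $J_t$ is switched on. Every edge $e\ne e_t$ at $t$ is still uncoupled, so $\tanh\beta_e=m_t=0$. Then (7) gives $\beta_{e_t}=0$. Now (6) gives $m_t=\tanh(J_t)\,m_{p(t)}\ne0$, a contradiction. □

*Proof that a) fails when $K_S$ is not twisted.* Since $K$ is non-free, it contains two logical variables of one formula or an edge that is not plain. Every logical variable of $K$ has a plain edge. So some formula $Q^*$ has distinct edges $e_1,e_2$ in $K$ such that $e_2$ is plain and one of the following holds:

- $e_1$ is plain and $z(e_1)\ne z(e_2)$;
- $e_1$ is not plain and $z(e_1)=z(e_2)$.

In both cases some assignment $a^*$ has $f_{e_1}(a^*_{z(e_1)})\ne a^*_{z(e_2)}$. Choose $\sigma:D\to\{\pm1\}$ with different values on these two elements.

Take the potentials of Lemma 12, and apply to the ground version of $\nu^+$ a gauge transformation of the kind familiar from spin glasses. In the table of $P(u)$, multiply each $Y_t$ by $\sigma(u_t)$. In the table of $Q(a)$, multiply each $Y_e$ by $\sigma(f_e(a_{z(e)}))$. The result $\mu$ is locally consistent, and no entropy changes. Each constraint and coupling involves two plain edges at one logical variable, so it is unchanged too. Hence $F(\mu)=\max\bar F$.

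Put $M=m_{t(e_1)}m_{t(e_2)}\ne0$, and let $g=-M\,Y_{e_1}Y_{e_2}$ on $Q^*$. By independence, every factor of $Q^*$ contributes $-M^2$ to $g^T\nu^\pm$. Under $\mu$ every such factor contributes $\pm M^2$, and $Q^*(a^*)$ contributes $+M^2$. So $g^T\nu^\pm<g^T\mu$, and Lemma 7 applies. This completes the proof of Thm. 10. □

**Observation 13.** *Consider a Markov logic network on one domain in which only tuples with pairwise distinct entries are grounded, and no class is empty. Then a) still implies c), with the class sizes of this grounding.*

Indeed, nothing is twisted here, and Lemmas 11 and 12 use only the weights. The last step needs one assignment with $a^*_{z(e_1)}\ne a^*_{z(e_2)}$, and every retained assignment qualifies.

## 5 ILLUSTRATION

We evaluate the criteria on standard models with domain size $n$. For a reweighted energy, condition c) of Thm. 10 reads
$$b(S)=\sum_{t\in S}|P(t)|-\sum_{z\in N(S)}\rho_{Q(z)}\,|Q(z)|\,\big(\deg_S(z)-1\big)\ge0.\tag{8}$$
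Here $P(t)$ and $Q(z)$ are the classes that own $t$ and $z$, and $\deg_S(z)$ counts the edges from $z$ to $S$. For comparison, (3) shows that the theorem of [13] needs $\sum_Cw_C\ge0$.

**Non-shared formulas.** Suppose that no logical variable occurs in two atoms, the setting studied for MAP inference in [16]. Then the second sum in (8) vanishes, and every reweighted energy lifts.

**Friends and smokers.** Take $Sm(x)\Rightarrow Ca(x)$ with $\rho_Q=1$, and $Fr(x,y)\wedge Sm(x)\Rightarrow Sm(y)$ with $\rho_Q=\rho$. Sets without the slot of $Sm$ satisfy (8). Starting from that slot, which has $b=n$, adding the slot of $Ca$ changes nothing, and adding either slot of $Fr$ adds $n^2(1-\rho)$. So $\mathcal P$ is universal exactly when $\rho\le1+\frac1{2n}$. This range includes the Bethe energy, whereas concavity needs $\rho\le\frac12+\frac1{2n}$.

**Transitivity.** For $E(x,y)\wedge E(y,z)\Rightarrow E(x,z)$, one slot gives $b=n^2-\rho n^3$, and both slots give $b=2n^2-3\rho n^3$. The exact threshold is $\rho\le\frac2{3n}$, whereas concavity needs $\rho\le\frac1{2n}$.

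**Covers.** For a cover of a connected factor graph, the slot graph is the base graph. Suppose the cover is twisted, that is, not the trivial cover. For positive $c$, its fiber partition is then universal exactly when $c\in\mathcal C(G)$. So for these partitions the hypothesis of [13] is necessary.

**The test models of [13].** These use the constraint $x\ne y$, and we consider their Bethe energies. In the complete graph and clique-cycle models, each pairwise formula relates an atom in $x$ to an atom in $y$. By (4), Thm. 5 applies if every variable lies in at most $\kappa_n$ pairwise factors. The two models have at most $2(n-1)$ and $4(n-1)$ such factors per variable. So lifting preserves the global Bethe optimum for all $n\ge2$ in the first model, and for all $n\ge8$ in the second.

In their pairwise friends-smokers model, let $S$ consist of the slot of $Sm$ and the first slots of $Aux$ and $Fr$. Then
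$$b(S)=n+2n(n-1)-3n(n-1)=n(2-n).$$
By Observation 13, the partition is not universal for $n\ge3$. This concerns the factor graph and does not decide the particular binary potentials used in [13].

## 6 CONCLUSIONS

Concavity is not needed for an equitable partition to preserve the global optimum of a free energy. Contractive counting numbers suffice for every equitable partition, and they give the exact threshold on complete graphs and their Cartesian powers. For relational models with positive counting numbers, concavity on the non-free components of the slot graph is both necessary and sufficient. The lifted problem may still be nonconcave, but its dimension depends only on the classes and their state spaces.

Three questions remain open. For arbitrary equitable partitions we have only a sufficient condition. For relational models with distinctness constraints, Thm. 5 and Observation 13 do not match in general. Finally, our counterexamples choose their own state spaces, so a characterization for binary variables alone may admit more energies.
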